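# The Work Needed for Lavrentiev Regularization of Nonlinear Monotone Equations: An Optimal Multilevel Finite Dimensional Realization

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine the order of the least work with which a monotone ill-posed equation $F(x)=f$ can be solved to optimal accuracy from data with noise level $\delta$. We assume that the derivatives of the $n$-dimensional Galerkin operators approximate $F'$ at the rate $n^{-a}$, uniformly on a ball, and that evaluating such an operator or a directional derivative of it costs $n^\omega$. Put $\nu=1$ for monotone operators and $\nu=2$ for monotone potential operators. Under a Hölder source condition of order $p\le1$, and for $a\ne\nu\omega$, the least worst-case work of a deterministic method using these evaluations is of order
$$\delta^{-\kappa/(p+1)},\qquad \kappa=\max\Big\{\frac\omega a,\ \frac{\omega+1}{a+\nu}\Big\}.$$
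For $a<\nu\omega$ the whole computation costs as much as a bounded number of evaluations at the finest level, and no further nonlinearity condition is needed. For $a\ge\nu\omega$ this efficiency is impossible even for linear equations, and our upper bound assumes range invariance. At $a=\nu\omega$ our bounds differ by one logarithm. The initial guess need not be close to the solution, and the balancing principle can be added without further evaluations.

**Index Terms**—Lavrentiev regularization, monotone operator, multilevel method, Newton method, complexity, balancing principle.

## I. INTRODUCTION

Let $X$ be a real Hilbert space, and let $F:X\to X$ be monotone and continuously Fréchet differentiable. We want to recover a solution $\hat x$ of
$$F(x)=f \tag{1}$$
from data $f^\delta$ with $\|f-f^\delta\|\le\delta$. We place the origin at the initial guess, so that $x_0=0$ and Lavrentiev's equation reads
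$$F(x)+\alpha x=f^\delta. \tag{2}$$

Fix an orthonormal sequence $(e_j)$. Let $P_n$ be the orthogonal projection onto $V_n=\operatorname{span}\{e_1,\dots,e_n\}$, with $P_0=0$, and put $F_n=P_nFP_n$. An *evaluation at level $n$* returns one of the vectors $F_n(x)$, $F_n'(x)v$, $F_n'(x)^*v$ and costs $n^\omega$, where $\omega>0$ is fixed. The *work* of a method is the total cost of its evaluations. Dense quadrature corresponds to $\omega=2$, and fast summation to $\omega$ close to 1. The remaining arithmetic is discussed in Section IV.

In [1], George and Pareth solved a Galerkin version of (2) by a two step Newton method. They obtained an error of optimal order, with $\alpha$ chosen by the balancing principle [2]. If the discretization error decays like $n^{-a}$, their estimate calls for $n\asymp\delta^{-1/a}$, and each step uses a full Jacobian matrix. We ask how much work the optimal order requires.

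For linear equations, Plato and Vainikko [3] showed that a discretization error of size $\alpha$ suffices, so that $n\asymp\alpha^{-1/a}$. Pereverzev [4] reduced the number of matrix entries further under mixed smoothness. In the self-adjoint case, conjugate gradients need about $\alpha^{-1/(a+2)}$ steps (cf. [5]), which gives work $\alpha^{-\omega/a-1/(a+2)}$. The multilevel preconditioners of [6], [7] require a coarse space that is fine enough in relation to $\alpha$. A multigrid method for nonlinear problems was analyzed under different hypotheses in [8]. The lower bounds of [9], [10], [11] count operator applications and charge the same price for each.

Put $\nu=1$ in general, and $\nu=2$ if $F$ is known to be a potential operator, i.e., if every $F'(x)$ is self-adjoint. Define
$$\kappa=\max\Big\{\frac\omega a,\frac{\omega+1}{a+\nu}\Big\},\qquad W(\alpha)=\begin{cases}\alpha^{-\kappa},&a\ne\nu\omega,\\ \alpha^{-\kappa}\log^2(2/\alpha),&a=\nu\omega.\end{cases} \tag{3}$$
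The first term of the maximum is the larger one exactly when $a<\nu\omega$. In all cases $\kappa<\omega/a+1/(a+\nu)$.

Under the approximation and source assumptions below, we reach the optimal order with work $O(W(\alpha))$, where $\alpha$ is the a priori parameter. Range invariance is assumed only when $a\ge\nu\omega$. For Hölder source conditions we prove a matching lower bound for all deterministic methods when $a\ne\nu\omega$. At $a=\nu\omega$ we show that at least one logarithmic factor is necessary.

The constructions draw on several known ideas.

- The nonlinear cycle combines Brandt's coarse grid correction [12] with the inexact proximal steps of [13], [14]. It is nested in the manner of [15].
- The first linear scheme uses Tseng's correction [16].
- Evaluating the terms of a sum at different frequencies is known as sliding [17], [18], [19]. The two-term method of [18] is the closest precedent for one level of our cycle.
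- The lower bound uses Nemirovsky's resisting construction [9] on several levels at once.

Nesting a two-term method loses a constant factor at each level. This is harmless when the finest level dominates the work, but it spoils the order when the coarse level dominates. Lemmas 2 and 3 avoid the loss: their constants do not depend on the number of levels, and the differences between levels need not be monotone.

Section II constructs the solvers. Section III contains the error and work estimates and the lower bound. Section IV summarizes the algorithm, Section V gives an example, and Section VI concludes.

## II. THE METHOD AND ITS CONVERGENCE

Let $\rho\ge\|\hat x\|$ be known; it need not be small. Let $D=\{x:\|x\|\le5\rho\}$, and let $\Pi$ be the metric projection onto $D$.

**Assumption 1:** There is $a>0$ such that
$$\|F'(x)-F_n'(x)\|\le\epsilon_n:=(n+1)^{-a},\qquad x\in D,\ n\ge0.$$

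A constant factor on the right can be removed by rescaling (1). The assumption implies that, on $D$,
$$\|F'(x)\|\le1,\qquad \|F'(x)(I-P_n)\|\le\epsilon_n,\qquad \|(I-P_n)F'(x)\|\le\epsilon_n. \tag{4}$$
It is stronger than the middle inequality alone, which is the form used in [1].

**Assumption 2** (range invariance, cf. [1], [20]): There is $k_0\ge0$ such that for all $x,u\in D$ and $v\in X$ one can write
$$[F'(x)-F'(u)]v=F'(u)\Phi,\qquad \|\Phi\|\le k_0\|x-u\|\|v\|.$$

Assumption 1 is in force throughout. Assumption 2 is used only where stated.

Let $x_\alpha$ solve (2) with exact data, and let $x_{\alpha,n}^\delta\in V_n$ solve
$$F_n(x)+\alpha x=P_nf^\delta. \tag{5}$$
Both exist and are unique by the Browder–Minty theorem. The first lemma is a nonlinear counterpart of the estimate in [3].

**Lemma 1:** If $\epsilon_n\le\alpha$, then $\|x_{\alpha,n}^\delta-\hat x\|\le3\|x_\alpha-\hat x\|+\delta/\alpha$.

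**Proof.** Monotonicity gives $\langle x_\alpha,x_\alpha-\hat x\rangle\le0$, so $\|x_\alpha\|\le\rho$. Put $Q=I-P_n$. From $\alpha Qx_\alpha=Q[F(\hat x)-F(x_\alpha)]$ and (4) we get $\|Qx_\alpha\|\le\|x_\alpha-\hat x\|$.

The residual of $P_nx_\alpha$ in (5) is
$$P_n[F(P_nx_\alpha)-F(x_\alpha)]+P_n(f-f^\delta).$$
Its norm is at most $\epsilon_n\|Qx_\alpha\|+\delta$. By strong monotonicity, $\|x_{\alpha,n}^\delta-P_nx_\alpha\|\le\|Qx_\alpha\|+\delta/\alpha$. The triangle inequality gives the claim. ∎

### A. A nonlinear multilevel cycle

Fix an integer $s\ge2$ with $q:=s^a\ge2$, and put
$$n_k=s^k-1,\qquad T=\lceil12q^{1/\nu}\rceil,\qquad J=\lceil\log_2(48q)\rceil,\qquad S=TJ+1.$$
Then $\epsilon_{n_k}=q^{-k}$ and $S=O(s^{a/\nu}\log s)$. If $a<\nu\omega$, we choose $s$ so large that
$$2S\le s^\omega. \tag{6}$$
For $0<\alpha\le1$, let $n(\alpha)=n_k$, where $k$ is least with $q^{-k}\le\alpha$. Thus $\epsilon_{n(\alpha)}\le\alpha$ and $n(\alpha)+1\le s\alpha^{-1/a}$.

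Let $\mathcal N(x)$ be the normal cone of $D$ at $x$. For $c\in X$ and $q^{-k}\le\beta\le6q^{1-k}$, consider
$$G(x)=F_{n_k}(x)+\beta x-c+\mathcal N(x),\qquad x\in D.$$
This operator is maximal monotone and strongly monotone. It has a unique zero $x^*$, and
$$\langle g,x-x^*\rangle\ge\beta\|x-x^*\|^2,\qquad g\in G(x). \tag{7}$$
If $\nu=2$, then $G$ is the subdifferential of a $\beta$-strongly convex function $\Psi$.

We define a procedure $\mathrm{CYC}(k,\beta,c,z)$, with starting point $z\in X$, that returns a pair $(x,g)$. For $k=0$ it returns $(\Pi(c/\beta),0)$.

For $k\ge1$, put $\lambda=6q^{1-k}$ and $B=F_{n_k}-F_{n_{k-1}}$. A *correction at $y$* is the pair $(x,g)$ given by
$$\begin{aligned}(x,\tilde g)&=\mathrm{CYC}\big(k-1,\ \beta+\lambda,\ c+\lambda y-B(\Pi y),\ y\big),\\ g&=\tilde g+B(x)-B(\Pi y)-\lambda(x-y).\end{aligned} \tag{8}$$
The inner call is admissible, since $q^{1-k}\le\beta+\lambda\le2\lambda\le6q^{2-k}$.

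A *sweep from $w_0$* computes the corrections $(x_t,g_t)$ at points $y_t$, for $t=1,\dots,T$, as follows.

- If $\nu=1$, take $y_t=w_{t-1}$ and $w_t=w_{t-1}-g_t/\lambda$. The result is $T^{-1}\sum_tx_t$.
- If $\nu=2$, take $y_t=\dfrac{(t-1)x_{t-1}+2w_{t-1}}{t+1}$ and $w_t=w_{t-1}-\dfrac{t}{2\lambda}g_t$. The result is $x_T$.

The procedure performs $J$ consecutive sweeps, the first from $z$. It returns the correction at the result of the last sweep.

**THEOREM 1:** The pair returned by $\mathrm{CYC}(k,\beta,c,z)$ satisfies $x\in D$, $g\in G(x)$ and
$$\|g\|\le\frac\beta4\|z-x^*\|,\qquad \|x-x^*\|\le\frac14\|z-x^*\|. \tag{9}$$
The work is bounded in terms of $k,s,a,\omega$ alone. Under (6) it is at most $8Ss^{k\omega}$.

**Proof.** By (7), the first inequality in (9) implies the second. We use induction on $k$. For $k=0$ the procedure returns $x^*$ itself.

Let $k\ge1$, and consider a correction (8). By the induction hypothesis and the definition of $g$, we have $x\in D$ and $g\in G(x)$. Let $\tilde x^*$ be the zero of the inner problem. Then $\|x-\tilde x^*\|\le\frac14\|y-\tilde x^*\|$, so $\|y-\tilde x^*\|\le\frac43\|x-y\|$. Therefore
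$$\|\tilde g\|\le\frac{2\lambda}{4}\|y-\tilde x^*\|\le\frac{2\lambda}3\|x-y\|.$$
By Assumption 1, $B$ is Lipschitz on $D$ with constant $\lambda/3$. Since $\|x-\Pi y\|\le\|x-y\|$, we obtain $\|g+\lambda(x-y)\|\le\lambda\|x-y\|$. Squaring gives
$$\langle g,y-x\rangle\ge\frac{\|g\|^2}{2\lambda}. \tag{10}$$
Together with (7), this yields
$$\|g\|\le2\lambda\|y-x^*\|. \tag{11}$$

Next we show that a sweep halves the distance to $x^*$. Put $d_t=\|w_t-x^*\|^2$, and note that $\lambda/\beta\le6q$.

If $\nu=1$, then (7) and (10) give
$$\beta\|x_t-x^*\|^2\le\langle g_t,w_{t-1}-x^*\rangle-\frac{\|g_t\|^2}{2\lambda}=\frac\lambda2(d_{t-1}-d_t).$$
Hence the squared error of the mean is at most $\lambda d_0/(2\beta T)\le d_0/4$.

If $\nu=2$, put $E_t=\Psi(x_t)-\Psi(x^*)$. Convexity, the definition of $y_t$ and (10) give
$$\begin{aligned}t(t+1)E_t-t(t-1)E_{t-1}&\le t\langle g_t,(t+1)x_t-(t-1)x_{t-1}-2x^*\rangle\\&=t(t+1)\langle g_t,x_t-y_t\rangle+2t\langle g_t,w_{t-1}-x^*\rangle\\&\le2\lambda(d_{t-1}-d_t).\end{aligned}$$
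Hence $\|x_T-x^*\|^2\le2E_T/\beta\le4\lambda d_0/(\beta T^2)\le d_0/4$.

After $J$ sweeps, (11) gives $\|g\|\le12q\beta\,2^{-J}\|z-x^*\|$, which proves (9).

Each correction uses one inner call and four evaluations at levels at most $n_k$. So the work $C_k$ satisfies $C_0=0$ and $C_k\le S(C_{k-1}+4s^{k\omega})$. Under (6), induction gives $C_k\le8Ss^{k\omega}$. ∎

Since $\Pi$ only rescales its argument, all vectors generated by $\mathrm{CYC}(k,\beta,c,z)$ lie in $V_{n_k}+\operatorname{span}\{c,z\}$.

### B. Two linear schemes with one frequency for each level

Consider a linear equation $Hv=b$ with solution $v^*$, where
$$H=H_0+B_1+\dots+B_K,\qquad \langle Hv,v\rangle\ge\beta\|v\|^2,\qquad \|B_k\|\le L_k.$$
Here $\beta,L_k>0$, and $H_0$ is bounded and monotone. Let $\mu_1,\dots,\mu_K\in\{1,2,4,\dots\}$ satisfy
$$\sum_{k=1}^K\frac{L_k}{\mu_k^\nu}\le\frac\beta{20}. \tag{12}$$

In this subsection, put $T=\max_k\mu_k$ and $j_k=T/\mu_k$. For each $k$, divide the steps $1,\dots,T$ into $\mu_k$ consecutive *$k$-blocks* of length $j_k$. Both schemes return $\bar v=T^{-1}\sum_{t=1}^Tv_t$.

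*Scheme for $\nu=1$.* Start with $y_k=0$ for all $k$. At step $t$, solve
$$H_0v_t+\sum_k\big[B_ky_k+L_k(v_t-y_k)\big]=b. \tag{13}$$
At the end of a $k$-block, let $w$ be the mean of the $v_t$ over that block, and replace $y_k$ by
$$y_k^+=w-B_k(w-y_k)/L_k.$$

**Lemma 2:** If (12) holds with $\nu=1$, then $\|\bar v-v^*\|\le\frac12\|v^*\|$. The scheme applies $B_k$ at most $2\mu_k$ times.

**Proof.** Put $z_{k,t}=v_t-B_k(v_t-y_k)/L_k$. Then (13) says that
$$Hv_t-b=\sum_kL_k(y_k-z_{k,t}).$$
For each $k$,
$$2\langle y_k-z_{k,t},v_t-v^*\rangle=\|y_k-v^*\|^2-\|z_{k,t}-v^*\|^2+\big(\|z_{k,t}-v_t\|^2-\|y_k-v_t\|^2\big).$$
The bracket is nonpositive because $\|B_k\|\le L_k$.

By linearity, $y_k^+$ is the mean of $z_{k,t}$ over the block. Convexity of the squared norm therefore gives
$$2\sum_{t\in\text{block}}\langle y_k-z_{k,t},v_t-v^*\rangle\le j_k\big(\|y_k-v^*\|^2-\|y_k^+-v^*\|^2\big).$$
These bounds telescope separately for each $k$. Hence
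$$\beta T\|\bar v-v^*\|^2\le\sum_t\langle Hv_t-b,v_t-v^*\rangle\le\frac12\sum_kL_kj_k\|v^*\|^2,$$
and (12) gives the estimate. A block needs only the products $B_ky_k$ and $B_kw$. ∎

*Scheme for $\nu=2$.* Now $H_0$ and all $B_k$ are self-adjoint. Level $k$ carries a velocity $u_k$, initially zero, and a mass $M_k=5L_kj_k^2$. Put $v_0=0$. In the $k$-block $t_0<t\le t_0+j_k$, write
$$\begin{aligned}d_{k,t}&=v_t-v_{t_0}-(t-t_0)u_k,\\ r_{k,t}&=(L_kI-B_k)d_{k,t}+L_kj_k(v_t-v_{t-1}-u_k).\end{aligned}$$
At step $t$, determine $v_t$ from
$$Hv_t+\sum_kr_{k,t}=b. \tag{14}$$
At the end of the block, replace $u_k$ by $u_k^+=u_k+M_k^{-1}\sum_{t\in\text{block}}r_{k,t}$.

The terms $B_kv_t$ cancel in (14). Thus, as in (13), only an operator $H_0+\gamma I$ with a fixed $\gamma>0$ has to be inverted. We write $\|v\|_H^2=\langle Hv,v\rangle$.

**Lemma 3:** If (12) holds with $\nu=2$, then $\|\bar v-v^*\|_H\le\frac12\|v^*\|_H$. The scheme applies $B_k$ at most $3\mu_k$ times.

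**Proof.** Fix a $k$-block and omit the index $k$. With $d_{t_0}=0$ we have $v_t-v_{t-1}=u+d_t-d_{t-1}$. Put $Z=\sum_t\|d_t-d_{t-1}\|^2$ and $R=\sum_tr_t$, with sums over the block.

Since $C=LI-B$ is self-adjoint and nonnegative,
$$\sum_t\langle Cd_t,d_t-d_{t-1}\rangle\ge\tfrac12\langle Cd_{t_0+j},d_{t_0+j}\rangle\ge0.$$
Moreover $\|d_t\|\le\sqrt{jZ}$ and $R=C\sum_td_t+Lj\,d_{t_0+j}$. Thus $\|R\|\le3Lj\sqrt{jZ}$, and so $\|R\|^2/(2M)\le LjZ$. It follows that
$$\sum_t\langle r_t,v_t-v_{t-1}\rangle\ge\langle R,u\rangle+LjZ\ge\frac M2\big(\|u^+\|^2-\|u\|^2\big). \tag{15}$$

By convexity and (14),
$$\tfrac12\|v_t-v^*\|_H^2-\tfrac12\|v_{t-1}-v^*\|_H^2\le-\sum_k\langle r_{k,t},v_t-v_{t-1}\rangle.$$
Summing over $t$ and using (15), we find that the final velocities satisfy $\sum_kM_k\|u_k\|^2\le\|v^*\|_H^2$.

Summing (14) itself gives $T(b-H\bar v)=\sum_kM_ku_k$. Hence, by the Cauchy–Schwarz inequality and (12),
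$$\|\bar v-v^*\|_H^2\le\frac{\|H\bar v-b\|^2}\beta\le\frac{\sum_kM_k}{\beta T^2}\|v^*\|_H^2\le\frac14\|v^*\|_H^2.$$
In each block, $B_k$ is applied only to $v_{t_0}$, $u_k$ and $\sum_td_{k,t}$. ∎

### C. A multilevel Newton step

**Lemma 4:** Let $a\ge\nu\omega$, $0<\alpha<1$ and $n=n(\alpha)$. Let $z\in D\cap V_n$, $A=F_n'(z)$ and $b\in V_n$, and put $v_\beta=(A+\beta I)^{-1}b$. With work $O(W(\alpha))$ one can compute $\tilde v\in V_n$ such that
$$\|\tilde v-v_\alpha\|\le\tfrac18\|v_\alpha\|.$$

**Proof.** We first bound the work needed to halve the error in a system with operator $H=A+\beta I$, where $\alpha\le\beta<2$. The error is measured in the norm of Lemma 2 or Lemma 3, according to $\nu$.

Put $m=\min\{n,\lceil\beta^{-1/(a+\nu)}\rceil\}$ and assemble the matrix of $F_m'(z)$. This costs $m^{\omega+1}=O(\beta^{-\kappa})$. If $m=n$, solve the system directly.

Otherwise put $m_k=\min\{2^km,n\}$, and let $K$ be least with $m_K=n$. Take
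$$H_0=F_m'(z)+\beta I,\qquad B_k=F_{m_k}'(z)-F_{m_{k-1}}'(z),\qquad L_k=2m_{k-1}^{-a}.$$
Systems with $H_0+\gamma I$ need no further evaluations. Since $m^{-a}\le\beta m^\nu$, we have $L_k\le2^{1+a}2^{-ka}\beta m^\nu$. Put
$$\tau=\frac12\Big(\omega+\frac a\nu\Big),\qquad \Lambda^\nu=20\cdot2^{1+a}\sum_{k=1}^K2^{-k(a-\nu\tau)}.$$
Let $\mu_k$ be the least element of $\{1,2,4,\dots\}$ that is at least $\Lambda m2^{-k\tau}$. Then (12) holds.

Apply the appropriate scheme to the residual equation of the current approximation. This halves the error. Since $\mu_k\le1+2\Lambda m2^{-k\tau}$, the work is at most
$$n^\omega+6\sum_k\mu_km_k^\omega=O\Big(n^\omega+\Lambda m^{\omega+1}\sum_{k=1}^K2^{-k(\tau-\omega)}\Big).$$
If $a>\nu\omega$, both $\Lambda$ and the last sum are bounded. If $a=\nu\omega$, both are $O(K)=O(\log(2/\alpha))$. Thus one halving costs
$$O\big(\alpha^{-\omega/a}+(\alpha/\beta)^\kappa W(\alpha)\big). \tag{16}$$

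For $\nu=1$, three halvings with $\beta=\alpha$, starting from zero, prove the lemma.

For $\nu=2$, let $\beta$ run downward through the numbers $2^i\alpha$, from the one in $[1,2)$ to $\alpha$. Start from zero and perform four halvings at each $\beta$. Put $R=\|v_\alpha\|$, and note that $\|v_\beta\|\le R$. We claim that the stage $\beta$ ends with error at most $\sqrt\beta R/8$ in the norm of $A+\beta I$.

At the first stage the initial error is at most $\sqrt{2\beta}R$, because $\|A\|\le1$. At a later stage, the identity $v_\beta-v_{2\beta}=\beta(A+\beta I)^{-1}v_{2\beta}$ gives
$$\|v_\beta-v_{2\beta}\|_{A+\beta I}\le\sqrt\beta R.$$
By induction, the initial error is then at most $\sqrt\beta R+\sqrt{2\beta}R/8$. In both cases it is at most $2\sqrt\beta R$, and the claim follows.

For $\beta=\alpha$ the claim gives the required accuracy. The sum of (16) over the stages is $O(\alpha^{-\omega/a}\log(2/\alpha)+W(\alpha))=O(W(\alpha))$. ∎

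**THEOREM 2:** Let $0<\alpha<1$ and $n=n(\alpha)$. Suppose that $x^*=x_{\alpha,n}^\delta\in D$, and let $z\in D\cap V_n$. Suppose further that either

(a) $a<\nu\omega$, or

(b) $a\ge\nu\omega$, Assumption 2 holds and $k_0\|z-x^*\|\le\frac14$.

Then with work $O(W(\alpha))$ one can compute $z^+\in D\cap V_n$ with $\|z^+-x^*\|\le\frac12\|z-x^*\|$.

**Proof.** In case (a), apply Theorem 1 with $n_k=n$, $\beta=\alpha$ and $c=P_nf^\delta$. The work is $O(s^{k\omega})=O(\alpha^{-\omega/a})$.

In case (b), apply Lemma 4 with $b=F_n(z)+\alpha z-P_nf^\delta$, and put $z^+=\Pi(z-\tilde v)$. With $e=z-x^*$,
$$e-v_\alpha=\int_0^1(A+\alpha I)^{-1}P_n\big[F'(z)-F'(z-te)\big]e\,dt.$$
As in [1, Lemma 1], monotonicity and (4) give
$$\|(A+\alpha I)^{-1}P_nF'(z)\|\le\|(A+\alpha I)^{-1}A\|+\epsilon_n/\alpha\le2.$$
Assumption 2 now yields $\|e-v_\alpha\|\le k_0\|e\|^2\le\frac14\|e\|$. Therefore
$$\|z^+-x^*\|\le\|e-\tilde v\|\le\Big(\frac14+\frac18\cdot\frac54\Big)\|e\|\le\frac12\|e\|.\qquad∎$$

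## III. ERROR AND WORK BOUNDS UNDER SOURCE CONDITIONS

A source condition enters our analysis only through the bound that it gives for exact data. We therefore assume that bound directly. Conditions of range type [20] and of variational type [21] both lead to bounds of this kind.

**Assumption 3:** There is a known increasing function $\varphi:(0,1]\to(0,\rho]$, with $\varphi(0+)=0$ and $\varphi(t)/t$ nonincreasing, such that
$$\|x_\alpha-\hat x\|\le\varphi(\alpha),\qquad 0<\alpha\le1.$$

Such a function is continuous and satisfies $\varphi(2t)\le2\varphi(t)$. The *Hölder case* is $\varphi(t)=\rho t^p$ with $0<p\le1$.

### A. A priori choice of the parameter

For $0<\delta\le\varphi(1)$, define $\alpha_\delta$ by $\alpha_\delta\varphi(\alpha_\delta)=\delta$. Put $\alpha_i=2^{-i}$, and let $N$ be the largest $i$ with $\alpha_i\ge\alpha_\delta$.

**THEOREM 3:** Let Assumptions 1 and 3 hold. If $a\ge\nu\omega$, let Assumption 2 hold as well. With total work at most $CW(\alpha_\delta)$ one can compute $x_0,\dots,x_N$ such that
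$$\|x_i-\hat x\|\le3\|x_{\alpha_i}-\hat x\|+2\delta/\alpha_i. \tag{17}$$
In particular, $\|x_N-\hat x\|\le10\varphi(\alpha_\delta)$. The constant $C$ depends only on $a$ and $\omega$ and, if $a\ge\nu\omega$, on $k_0$ and $\varphi$.

**Proof.** Put $x_i^*=x_{\alpha_i,n(\alpha_i)}^\delta$. For $i\le N$ we have $\delta/\alpha_i\le\varphi(\alpha_i)$. Lemma 1 therefore gives $\|x_i^*-\hat x\|\le4\varphi(\alpha_i)$, and so $x_i^*\in D$.

We construct $x_i\in D\cap V_{n(\alpha_i)}$ with $\|x_i-x_i^*\|\le\delta/\alpha_i$. By Lemma 1 this implies (17). Since $n(1)=0$, we can take $x_0=x_0^*=0$.

If $x_{i-1}$ has been found, then
$$\|x_{i-1}-x_i^*\|\le5\varphi(\alpha_{i-1})+4\varphi(\alpha_i)\le14\varphi(\alpha_i).$$
Also,
$$\alpha_i\varphi(\alpha_i)\le4^{N+1-i}\alpha_{N+1}\varphi(\alpha_{N+1})\le4^{N+1-i}\delta. \tag{18}$$
Hence $2(N-i)+6$ halvings of the error, starting from $x_{i-1}$, produce $x_i$.

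Theorem 2 provides these halvings unless $a\ge\nu\omega$ and $56k_0\varphi(\alpha_i)>1$. This exception occurs only for $i\le i_0$, where $i_0$ depends on $k_0$ and $\varphi$. At those stages we use Theorem 1, with total work $O(N+1)$. The other stages cost
$$O\Big(\sum_{i\le N}(N-i+3)\,2^{-\kappa(N-i)}\,W(\alpha_N)\Big)=O(W(\alpha_\delta)).$$
Since $N+1=O(W(\alpha_\delta))$, the work bound follows.

Finally, $\alpha_N<2\alpha_\delta$ and (17) give $\|x_N-\hat x\|\le5\varphi(\alpha_N)\le10\varphi(\alpha_\delta)$. ∎

### B. An adaptive choice of the parameter

The solution may be smoother than Assumption 3 guarantees. The balancing principle [2] exploits this without further evaluations. Put
$$k=\min\{i\le N:\ \|x_i-x_j\|\le28\delta/\alpha_j\ \text{ for } i\le j\le N\}. \tag{19}$$

**THEOREM 4:** In the situation of Theorem 3, suppose that Assumption 3 also holds with an unknown function $\varphi_1\le\varphi$. If $\alpha'\in(0,1]$ satisfies $\alpha'\varphi_1(\alpha')=\delta$, then
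$$\|x_k-\hat x\|\le84\varphi_1(\alpha').$$

**Proof.** Let $l$ be least with $\alpha_l\varphi_1(\alpha_l)\le4\delta$. By (18), $l\le N$. For $l\le j\le N$, (17) gives $\|x_j-\hat x\|\le14\delta/\alpha_j$. Thus $k\le l$, and $\|x_k-\hat x\|\le42\delta/\alpha_l$. The minimality of $l$ gives $\alpha_l\ge\alpha'/2$, which completes the proof. ∎

The work remains $O(W(\alpha_\delta))$, as determined by the known function $\varphi$.

### C. Optimality of the work bound

A *method* now means any deterministic procedure that knows $f^\delta$, $\delta$ and the parameters in the assumptions, and obtains all other information about $F$ through evaluations. It may choose levels and arguments adaptively, and may return any element of $X$.

**THEOREM 5:** There are $c,\bar\alpha>0$, depending only on $a$ and $\omega$, with the following property. Let $0<\alpha\le\bar\alpha$. Suppose that a method has error less than $\varphi(\alpha)/2$ for every linear monotone problem with exact data that satisfies Assumptions 1 and 3, and is self-adjoint if $\nu=2$. Then its work on one of these problems is at least $c\alpha^{-\kappa}$. If $a=\nu\omega$, it is at least $c\alpha^{-\kappa}\log(1/\alpha)$.

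**Proof.** For $l\ge0$, put
$$Y_l=V_{2^{l+1}}\cap V_{2^l}^\perp,\qquad h_l=\tfrac12\,2^{-a(l+1)},\qquad T_l=\Big\lfloor\tfrac14(h_l/\alpha)^{1/\nu}\Big\rfloor.$$
There are constants $C_1,c_1>0$ such that $1\le T_l\le2^l/3$ whenever
$$C_1\alpha^{-1/(a+\nu)}\le2^l\le c_1\alpha^{-1/a}. \tag{20}$$
For small $\alpha$, the number of such $l$ is of order $\log(1/\alpha)$. Let $\mathcal L$ be a set of $K\ge1$ of them.

*The problems.* For $l\in\mathcal L$, let $u_1,\dots,u_{2T_l}$ be orthonormal vectors in $Y_l$. We fix $u_1$ now and choose the others later. Define $Eu_i=u_i-u_{i+1}$, with $u_{2T_l+1}=0$, and let $E$ vanish on the orthogonal compl 	ement of these vectors. Then $E$ is monotone and $\|E\|\le2$. On the span of the $u_i$, its inverse is a sum of $2T_l$ powers of the shift, so $\|E^{-1}\|\le2T_l$.

Put
$$A_l=\begin{cases}h_lE/2,&\nu=1,\\ h_lE^*E/4,&\nu=2,\end{cases}\qquad \hat x_l=\frac{\varphi(\alpha)}{\sqrt{2KT_l}}\sum_iu_i.$$
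Take $F=A=\sum_lA_l$ and $\hat x=\sum_l\hat x_l$. Then $\|\hat x\|=\varphi(\alpha)\le\rho$.

The operator $A_l-P_mA_lP_m$ vanishes for $m\ge2^{l+1}$. For smaller $m$ its norm is at most $2h_l\le(m+1)^{-a}$. Since $A$ and $P_m$ are block diagonal, Assumption 1 holds.

On the span of all the chosen vectors, $\|A^{-1}\|\le\max_l(4T_l)^\nu/h_l\le1/\alpha$. Hence
$$\|t(A+tI)^{-1}\hat x\|\le\min\{1,t/\alpha\}\,\varphi(\alpha)\le\varphi(t),\qquad 0<t\le1,$$
which is Assumption 3.

Finally, $E\sum_iu_i=u_1=E^*u_1$. So $f=A\hat x$ depends only on the vectors $u_1$ already fixed.

*The choice of the vectors.* An evaluation at level $m$ returns $P_mAw$ or $P_mA^*w$ for some $w\in V_m$. It involves block $l$ only if $m>2^l$. Fix $l$, write $T=T_l$, and let $w_1,w_2,\dots$ be the arguments of the evaluations with $m>2^l$.

When $w_t$ is presented, with $t<T$, choose $u_{t+1}$ orthogonal to $u_1,\dots,u_t$ and $w_1,\dots,w_t$. All later $u_i$ will also be orthogonal to $w_t$. Since $A_l$ is tridiagonal in the $u_i$, the answer is determined by $u_1,\dots,u_{t+1}$.

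If $w_T$ is presented, fix the remaining vectors orthogonal to $w_1,\dots,w_{T-1}$, and call the block *finished*. If the method stops earlier, choose the remaining vectors orthogonal to all the $w_t$ presented and to the output. Each choice involves at most $3T-1<\dim Y_l$ linear conditions, so it is possible.

*Counting.* In an unfinished block, the output is orthogonal to $u_{T+1},\dots,u_{2T}$. Such a block contributes at least $\varphi(\alpha)^2/(2K)$ to the squared error. Therefore more than $K/2$ blocks are finished.

Since $m^\omega\ge(1-2^{-\omega})\sum_{2^l<m}2^{l\omega}$, the work is at least
$$(1-2^{-\omega})\frac K2\min_{l\in\mathcal L}T_l2^{l\omega}\ \ge\ c_2K\alpha^{-1/\nu}\min_{l\in\mathcal L}2^{l(\omega-a/\nu)}$$
with a constant $c_2>0$. It remains to choose $\mathcal L$.

- If $a<\nu\omega$, take only the largest $l$ in (20). The bound is of order $\alpha^{-\omega/a}$.
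- If $a>\nu\omega$, take only the smallest. The bound is of order $\alpha^{-(\omega+1)/(a+\nu)}$.
- If $a=\nu\omega$, take all of them. Then $\kappa=1/\nu$, and the bound is of order $\alpha^{-\kappa}\log(1/\alpha)$. ∎

Linear operators satisfy Assumption 2 for every $k_0\ge0$. Theorems 3 and 5 therefore combine to give the main result.

**THEOREM 6:** Fix $a,\omega,\rho>0$, $0<p\le1$, $\nu\in\{1,2\}$ and $C_0\ge10\rho^{1/(p+1)}$. Consider the monotone problems, potential if $\nu=2$, that satisfy $\|\hat x\|\le\rho$ and Assumptions 1 and 3 with $\varphi(t)=\rho t^p$. If $a\ge\nu\omega$, impose also Assumption 2 with a fixed $k_0$.

Let $\mathcal W(\delta)$ be the infimum of the worst-case work over all methods whose error on this class is at most $C_0\delta^{p/(p+1)}$. Then, as $\delta\to0$,
$$\mathcal W(\delta)\asymp\begin{cases}\delta^{-\frac{\omega}{a(p+1)}},&a<\nu\omega,\\[4pt] \delta^{-\frac{\omega+1}{(a+\nu)(p+1)}},&a>\nu\omega.\end{cases}$$
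If $a=\nu\omega$, there are $c,C>0$ such that, for small $\delta$,
$$c\log(1/\delta)\le\delta^{\frac1{\nu(p+1)}}\,\mathcal W(\delta)\le C\log^2(1/\delta).$$
In particular, work of the order of one evaluation at the level $n(\alpha_\delta)$ suffices if and only if $a<\nu\omega$.

**Proof.** Here $\alpha_\delta=(\delta/\rho)^{1/(p+1)}$, so Theorem 3 gives the upper bounds. For the lower bounds, apply Theorem 5 with $\alpha$ defined by $\rho\alpha^p=3C_0\delta^{p/(p+1)}$. ∎

## IV. IMPLEMENTATION

### A. Algorithm

1. Compute $N$ from $\delta$ and $\varphi$, and set $x_0=0$.
2. For $i=1,\dots,N$, put $\alpha=2^{-i}$, $n=n(\alpha)$ and $z=x_{i-1}$, and carry out Steps 3 and 4.
3. Update $z$ a total of $2(N-i)+6$ times. Use the Newton step of Theorem 2(b) if $a\ge\nu\omega$ and $56k_0\varphi(\alpha)\le1$. Otherwise use the cycle of Theorem 1.
4. Set $x_i=z$.
5. Return $x_N$, or the element $x_k$ selected by (19).

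No adjoint evaluations are used. For $a<\nu\omega$ no derivatives are used either.

### B. Arithmetic outside the evaluations

Suppose that the coefficients of $f^\delta$ with respect to $(e_j)$ are available. A call of the cycle at level $n_k$ takes place in a space of dimension at most $n_k+2$. Its arithmetic, apart from the inner calls, is therefore $O(n_k+1)$. For $a<\nu\omega$ and $\omega\ge1$, the total arithmetic is thus within the work bound.

In Lemma 4, one halving uses a factorization of order $m$ and $O(\Lambda m)$ steps of $O(m^2+Kn)$ operations each. If $\omega\ge2$ and $a\ge\nu\omega$, then $1/a<2/(a+\nu)$, so $Kn=O(\alpha^{-2/(a+\nu)})$. The total arithmetic is then again within the work bound. For $\omega<2$ and $a\ge\nu\omega$, our claim concerns the evaluations only.

## V. EXAMPLE

Let $X=L^2(0,1)$ and $e_j(t)=\sqrt2\sin j\pi t$. Let $\Gamma$ be the Green operator used in [1], so that $\Gamma e_j=(\pi j)^{-2}e_j$. Let $Z$ be a bounded skew-adjoint operator with a banded matrix in this basis. Consider
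$$F(x)=\Gamma x+\Gamma\big[Z\Gamma x+(\Gamma x)^3\big].$$
Its derivative is
$$F'(u)=\Gamma(I+M_u\Gamma),\qquad M_u=Z+3(\Gamma u)^2.$$
Each $M_u$ is monotone. Hence $F$ is monotone, and it is a potential operator if $Z=0$.

Since $\Gamma$ maps $L^2$ boundedly into $L^\infty$, the operators $M_u$ are uniformly bounded on $D$, and
$$\|(M_x-M_u)\Gamma\|\le C\|\Gamma(x-u)\|,\qquad x,u\in D. \tag{21}$$
Take $u=P_nx$ in (21), and use $\|\Gamma(I-P_n)\|=\pi^{-2}(n+1)^{-2}$. This shows that a positive multiple of $F$ satisfies Assumption 1 with $a=2$.

The inverse
$$(I+M_u\Gamma)^{-1}=I-M_u\Gamma^{1/2}\big(I+\Gamma^{1/2}M_u\Gamma^{1/2}\big)^{-1}\Gamma^{1/2}$$
is uniformly bounded on $D$. By (21), Assumption 2 holds with
$$\Phi=(I+M_u\Gamma)^{-1}(M_x-M_u)\Gamma v.$$

An evaluation at level $n$ amounts to multiplying trigonometric polynomials. It takes $O(n^2)$ operations directly and $O(n\log n)$ with the fast Fourier transform.

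Table 1 compares the exponents of $1/\delta$ in the work bounds for the class with $a=2$ and $p=1$, the values considered in [1]. The entries come from the estimates, not from numerical experiments.

**Table 1.** Exponent of $1/\delta$ in the work. An asterisk marks the threshold case, where logarithmic factors occur.

| Method | $\omega=1$ | $\omega=3/2$ | $\omega=2$ |
|---|---|---|---|
| One Jacobian assembled at $n\asymp\delta^{-1/2}$, as in [1] | $1$ | $5/4$ | $3/2$ |
| Conjugate gradients at $n\asymp\delta^{-1/4}$ (linear, self-adjoint) | $3/8$ | $1/2$ | $5/8$ |
| Theorem 6, monotone operators | $1/3$ | $5/12$ | $1/2\,^*$ |
| Theorem 6, potential operators | $1/4\,^*$ | $3/8$ | $1/2$ |

## VI. CONCLUSION

Under Assumption 1 and a Hölder source condition, the deterministic work needed for order optimal regularization has a threshold at $a=\nu\omega$. Below the threshold, a nonlinear monotone equation can be solved for the price of a bounded number of evaluations of its discretized operator. Above it, under range invariance, the work is that of assembling one Jacobian on a much smaller space, of dimension about $\alpha_\delta^{-1/(a+\nu)}$. Both orders are optimal already for linear problems.

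Three questions remain open here. We do not know the exact power of the logarithm at the threshold, whether range invariance can be dropped for $a\ge\nu\omega$, or whether Theorem 5 extends to randomized methods.
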